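# On the Energy Cost of an Unknown Message Length in Gaussian Energy Harvesting Systems with Data Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting (EH) transmitter that learns its energy and data arrivals causally can finish within twice the optimal offline time, provided that it is told the total amount of data in advance. We ask how much extra energy replaces this knowledge. We consider a single-user Gaussian channel with unlimited buffers, arbitrary arrival curves, and deterministic algorithms that may spend $\lambda$ times the harvested energy. Suppose that every prefix of the data must be delivered within $c$ times its own offline time. We show that the least $\lambda$ is $\int_0^\infty e^{(x-1+e^{-x})/c-x}dx$ for every $c\ge 1+\sqrt3/2$, and is strictly larger for $1<c<1+\sqrt3/2$. At $c=2$ the cost is 1.61 dB. If only the last bit must meet the ratio, the least $\lambda$ is $1+(0.3238\ldots+o(1))/c$ as $c\to\infty$. Under either requirement it is asymptotic to $\frac1{e(c-1)}\ln\frac1{c-1}$ as $c\downarrow1$.

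## I. Introduction

An EH transmitter (Tx) must choose its rate before it knows what energy and data will arrive. Fast transmission shortens the delay but costs more energy per bit. An online algorithm is therefore judged by its competitive ratio, the worst-case ratio of its completion time to that of an offline algorithm which knows the future.

Yang and Ulukus [1] solved the offline completion time problem. For data stored at the start, Vaze [2] gave a 2-competitive online algorithm, and Zheng, Zhou and Niu [3] showed that 2 is optimal. Rezaee, Mirmohseni and Aref [4] kept the ratio 2 when the data also arrive over time, along general curves. Both of their algorithms use one piece of information about the future, namely the total amount of data $B_0$.

Our subject is the value of this information. Bunde [5] asked for online completion time guarantees under an energy budget, and identified the unknown last arrival as the obstacle. The closest results we know are negative. With a power-law energy model and a fixed budget, no deterministic algorithm for maximum lateness has a constant ratio [6]. With a fixed deadline and an unknown number of packets, the ratio of online to offline energy is unbounded [7].

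We allow both a time ratio $c>1$ and an energy factor $\lambda$, in the spirit of resource augmentation [8]. There are two ways for $B_0$ to be unknown. The data may end without warning, and then only the last bit has a deadline. Alternatively, the receiver may need an unknown prefix of the stream, as with a layered source description, and then every prefix has a deadline. For deterministic algorithms on the Gaussian channel with unlimited buffers, we prove the following.

i) When every prefix has a deadline, we find the least energy factor for all $c\ge c^*=1+\sqrt3/2\approx1.866$. It equals the factor $\Lambda(c)$ needed when all energy and data are present at time zero. For $1<c<c^*$ it is strictly larger (Theorem 1).

ii) In both problems, the least factor is asymptotic to $\frac1{e(c-1)}\ln\frac1{c-1}$ as $c\downarrow1$. This exceeds $\Lambda(c)$ by a logarithmic factor (Theorem 2).

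iii) When only the last bit has a deadline, extra energy is still necessary for every $c$. We find its leading term as $c\to\infty$ (Theorem 3).

Our lower bounds use a single initial charge. Hence ii) and iii) also give asymptotically tight answers to the question in [5], for this power function and with energy augmentation.

Computing $\Lambda(c)$ is elementary. The difficulty comes from the silent intervals caused by data arrivals, which also appear in the first algorithm of [4]. An online Tx loses these intervals. An offline Tx uses them, by spreading out the earlier data. The threshold $c^*$ says exactly when this loss raises the worst-case cost.

## II. System Model and Problem Description

Data are measured in nats, and the rate function is $r(p)=\ln(1+p)$. Rate $v$ thus needs power $P(v)=e^v-1$. An input consists of a harvested energy curve $E_s$ and an arrival data curve $B_s$. Both are bounded, nondecreasing, right-continuous and zero for $t<0$. We call the input *discrete* if both are step functions with finitely many jumps in each bounded interval.

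A transmitted data curve $B$ is nondecreasing and locally absolutely continuous, with $B(0)=0$. It is *feasible* if
$$B(t)\le B_s(t),\qquad \int_0^tP(B')\le E_s(t)\qquad(t\ge0).$$
The offline time for $b$ nats is
$$T_{\rm off}(b)=\inf\{T: B(T)\ge b\text{ for some feasible }B\}.$$

An online algorithm assigns to each input a curve $B_{\rm on}\le B_s$, whose restriction to $[0,t]$ depends only on the input on $[0,t]$. It has *energy factor* $\lambda$ if, for all inputs and all $t$,
$$E_{\rm on}(t):=\int_0^tP(B_{\rm on}')\le\lambda E_s(t).$$
For a fixed $c>1$, consider the requirement
$$B_{\rm on}\big(c\,T_{\rm off}(b)\big)\ge b\quad\text{whenever }T_{\rm off}(b)<\infty. \tag{1}$$
Let $\lambda_{\rm end}(c)$ be the infimum of the energy factors of algorithms that always satisfy (1) for $b=B_0:=B_s(\infty)$. Define $\lambda_{\rm all}(c)$ in the same way, with (1) required for every $b$. Clearly $\lambda_{\rm end}\le\lambda_{\rm all}$. In neither case is the algorithm told $B_0$.

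## III. Main Results

**Notations:** Put $k=1-1/c$ and $k^*=1-1/c^*=2\sqrt3-3$. Define
$$g(x)=\frac{P(x)}x=\int_0^1e^{\theta x}d\theta,\qquad \psi(x)=x-1+e^{-x},\qquad V(x)=e^x\psi(x)=x^2g'(x).$$
All three increase on $(0,\infty)$, and $g$ is convex with $g(0)=1$. A curve is at *position* $b$ when it has sent $b$ nats. If its rate at position $b$ is $v(b)$, its energy is $\int g(v(b))\,db$.

Energy $E$ can carry at most $\beta_E(T)=T\ln(1+E/T)$ nats in time $T$, where $\beta_E(0)=0$. At $T=E/P(x)$, this concave function has value $E/g(x)$ and slope $\psi(x)$.

The *base curve* is $\gamma_E(t)=\beta_E(t/c)$. Its rate $v_E(b)$ decreases in $b$ and equals $\psi(x)/c$ at $b=E/g(x)$. Its energy up to position $b\le E$ is
$$\Gamma(b,E)=\int_0^bg(v_E(z))\,dz.$$
Both $\gamma_E(t)$ and $\Gamma(b,E)$ are perspectives of concave functions, so each is superadditive in its pair of arguments. In particular, each is nondecreasing in $E$.

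The rate of $\gamma_1$ exceeds $\psi(x)/c$ for a time $c/P(x)$. Since $\psi'(x)/P(x)=e^{-x}$, we get $\Gamma(E,E)=\Lambda(c)E$, where
$$\Lambda(c)=\int_0^\infty\frac c{P(x)}\,d\big[P(\psi(x)/c)\big]=\int_0^\infty e^{\psi(x)/c-x}dx. \tag{2}$$
It follows that $\Lambda(c)\sim\frac1{e(c-1)}$ as $c\downarrow1$, and $\Lambda(c)=1+\frac1{2c}+O(c^{-2})$ as $c\to\infty$.

For a triple $(t_0,b_0,E)$ with $0\le b_0\le\gamma_E(t_0)$, we define a function $G$ and a *restart curve* $R$ on $[t_0,\infty)$. If $b_0=0$, put $G(T)=\beta_E(T-t_0)$ and $R(t)=\gamma_E(t-t_0)$. Otherwise define $u,u_0,L,a$ by
$$u=\frac{b_0}{t_0},\qquad g(u_0)=\frac E{b_0},\qquad L=E-b_0g(u),\qquad V(a)=\frac L{kt_0},\quad a>0. \tag{3}$$
The condition $b_0\le\gamma_E(t_0)$ is equivalent to each of
$$cE/t_0\le P(u_0),\qquad cu\le u_0. \tag{4}$$
In particular $L>0$. With $\bar T=E/P(u)=t_0+L/P(u)$ and $T_a=t_0+L/P(a)$, put
$$G(T)=\begin{cases}b_0+\beta_L(T-t_0),&T\le\bar T,\\ \beta_E(T),&T\ge\bar T,\end{cases}\qquad
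R(t)=\begin{cases}b_0+\dfrac{\psi(a)}c(t-t_0),&t\le cT_a,\\ G(t/c),&t\ge cT_a.\end{cases}$$

The first algorithm serves every prefix. We state it for discrete inputs and extend it in Lemma 6. It keeps a *plan* $\Pi$, a data curve that records the past and is concave from the present instant on.

**Algorithm 1:**

*1. Waiting phase:* While $B_{\rm on}(t)=B_s(t)$, stay silent and keep the future part of the plan constant. When data arrive, say at $t_0$, replace the future part by the restart curve for $(t_0,B_{\rm on}(t_0),E_s(t_0))$.

*2. Transmission phase:* Follow the plan until $B_{\rm on}(t)=B_s(t)$, then wait again. Data arrivals do not change the plan. If energy $\Delta$ arrives at $t_j>t_0$, replace the plan for $t\ge t_j$ by
$$\Pi^{\rm new}(t)=\max_{t_j\le t'\le t}\big[\Pi(t')+\gamma_\Delta(t-t')\big]. \tag{5}$$

We call (5) a *merge*. Both curves are concave, so a merge arranges the rates of $\gamma_\Delta$ and the future rates of $\Pi$ in decreasing order.

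The second algorithm serves only the last bit and is meant for large $c$. Put $c'=c-\sqrt c$ and $\tau(t)=T_{\rm off}(B_s(t))$. The input up to time $t$ determines whether $\tau(t)<t$, and if so it determines $\tau(t)$.

**Algorithm 2:**

*1. Waiting phase:* Stay silent unless $B_s(t)>0$ and $\sqrt c\,\tau(t)\le t\le c\,\tau(t)$.

*2. Transmission phase:* At those instants, serve the data buffer at rate $B_s(t)/(c'\tau(t))$ as long as it is nonempty.

The algorithms of [2], [4] divide the remaining energy among a known number of remaining bits. Algorithm 1 instead prepares for an unlimited supply of data. Doing just enough to protect a target ratio is the threat-based principle of [9]. The use of concave majorants as minimum-energy schedules for given deadlines is also standard [10], [11]. The main new step is Lemma 4, which compares a restart curve with the base curve.

**Lemma 1.**

(a) For $T\ge t_0$, $G(T)$ is the largest amount that total energy $E$ can carry by time $T$ if at most $b_0$ is sent by time $t_0$.

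(b) $R$ is concave, $R\le\gamma_E$, and $R(cT)\ge G(T)$ for $T\ge t_0$.

(c) Every plan of Algorithm 1 satisfies $\Pi\le\gamma_E$, where $E$ is the energy harvested so far. Hence every restart is well defined.

*Proof.* Parts (a) and (b) are immediate if $b_0=0$, so let $b_0>0$.

(a) By Jensen's inequality, it suffices to use one constant power before $t_0$ and another after it. We must then maximize $\beta_z(t_0)+\beta_{E-z}(T-t_0)$ over $0\le z\le t_0P(u)$. This function is concave, with unconstrained maximum at $z=Et_0/T$. The two cases in the definition of $G$ follow.

(b) At $\bar T$, both pieces of $G$ have value $E/g(u)$ and slope $\psi(u)$. So $G$ is concave. By (4) and the convexity of $g$,
$$L/t_0=u\big(g(u_0)-g(u)\big)\ge(c-1)u^2g'(u).$$
Thus $V(a)\ge cV(u)$, which gives $a>u$ and $T_a<\bar T$.

The tangent to $G(t/c)$ at $t=cT_a$ has slope $\psi(a)/c$. It passes through $(t_0,b_0)$, because
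$$\frac L{g(a)}-\frac{\psi(a)}c(cT_a-t_0)=Le^{-a}-kt_0\psi(a)=0. \tag{6}$$
Hence $R$ is concave and $R(cT)\ge G(T)$. Finally $G\le\beta_E$ by (a), $b_0\le\gamma_E(t_0)$, and $\gamma_E$ is concave. Therefore $R\le\gamma_E$.

(c) The bound is preserved while waiting by monotonicity, at a restart by (b), and at a merge by superadditivity. ∎

**Lemma 2.** For every $c>1$, every discrete input, every feasible $B$ and every $T$, Algorithm 1 satisfies $B_{\rm on}(cT)\ge B(T)$. Hence it satisfies (1) for all $b$.

*Proof.* If the Tx is waiting at time $cT$, then $B_{\rm on}(cT)=B_s(cT)\ge B(T)$. Otherwise, let the current phase have started with the triple $(t_0,b_0,E)$. By continuity, $B(t_0)\le B_s(t_0^-)=b_0$. This settles the case $T\le t_0$.

Let $T>t_0$, and let energies $\Delta_1,\dots,\Delta_n$ arrive at $t_1<\dots<t_n$ in $(t_0,T]$. For $0\le j\le n$, let $T_j$ be the last instant in $[t_0,T]$ at which $B$ has used at most $E+\Delta_1+\dots+\Delta_j$. Then $T_n=T$, and energy causality gives $T_{j-1}\ge t_j$. Also, $B$ uses at most $\Delta_j$ on $[T_{j-1},T_j]$. By Lemma 1(a),
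$$B(T)\le G(T_0)+\sum_{j=1}^n\beta_{\Delta_j}(T_j-T_{j-1}).$$

Let $\Pi_j$ be the plan after $j$ merges in this phase. Lemma 1(b) gives $\Pi_0(cT_0)\ge G(T_0)$. Taking $t'=cT_{j-1}$ in (5) gives
$$\Pi_j(cT_j)\ge\Pi_{j-1}(cT_{j-1})+\beta_{\Delta_j}(T_j-T_{j-1}).$$
So $\Pi_n(cT)\ge B(T)$. Later merges only raise the plan. Requirement (1) follows by continuity of $B_{\rm on}$. ∎

We turn to the energy. Let $v_R(b)$ be the rate of a restart curve at position $b\in[b_0,E)$. When $b_0>0$, it is given by
$$c\,v_R(b)=\begin{cases}\psi(a),& b_0\le b\le b_0+L/g(a),\\ \psi(x),& b=b_0+L/g(x),\quad u\le x\le a,\\ \psi(x),& b=E/g(x),\quad 0<x\le u.\end{cases} \tag{7}$$

**Lemma 3.** Let $b_0>0$, $w=1-e^{-a}$ and $f(x)=1-g'(-x)-(1-w^2)g'(x)$. Then
$$\frac c{t_0}\int_{b_0}^E(v_R-v_E)\,db=u\int_u^{u_0}f(x)\,dx-k\,\psi(a)^2. \tag{8}$$

*Proof.* Put $Q(x)=1-e^{-x}-x^2/P(x)$. Then $Q(0^+)=0$ and
$$Q'=e^{-x}V^2/P^2=-\psi\cdot(1/g)'.$$
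Put also $\alpha(x)=g(x)Q(x)=g(x)-g(-x)-x$. The substitution $b=E/g(x)$ gives
$$c\int_{b_0}^Ev_E\,db=EQ(u_0)=b_0\,\alpha(u_0).$$
The three ranges in (7) give
$$c\int_{b_0}^Ev_R\,db=\frac{L\psi(a)}{g(a)}+L\big(Q(a)-Q(u)\big)+EQ(u).$$
Here $(E-L)Q(u)=b_0\alpha(u)$, and
$$Q(a)+\psi(a)/g(a)=w-ae^{-a}=w^2-e^{-a}\psi(a).$$
By (6), the integral for $R$ therefore equals $Lw^2-kt_0\psi(a)^2+b_0\alpha(u)$. Subtract, and use $L=b_0(g(u_0)-g(u))$ and $w^2g'-\alpha'=f$. ∎

**Lemma 4.** If $c\ge c^*$, every restart curve satisfies
$$\int_{b_0}^bg(v_R(z))\,dz\le\Gamma(b,E)-\Gamma(b_0,E)\qquad(b_0\le b\le E).$$

*Proof.* Equality holds if $b_0=0$. Let $b_0>0$.

*Step 1: the quantity (8) is nonpositive.* Since $g'(x)=\int_0^1\theta e^{\theta x}d\theta$, we have $f(x)=\int_0^1\theta\,\phi(\theta x)\,d\theta$, where
$$\phi(z)=2-e^{-z}-(1-w^2)e^z=e^z\big[w^2-(1-e^{-z})^2\big]. \tag{9}$$
For $z>0$,
$$z\phi''(z)-\phi'(z)=(1-w^2)(1-z)e^z-(1+z)e^{-z}\le0.$$
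This is clear for $z\ge1$. For $z<1$ it follows from $(1-z)e^z-(1+z)e^{-z}=2(\sinh z-z\cosh z)\le0$. Thus $\phi(z)$ is a concave function of $z^2$, and so $f(x)$ is a concave function of $x^2$. Jensen's inequality gives
$$\int_u^{u_0}f\le(u_0-u)f(\xi),\qquad \xi^2=\frac{u^2+uu_0+u_0^2}3. \tag{10}$$

Next, $\xi^2f(\xi)=\int_0^\xi z\phi(z)\,dz$. By (9), $\phi$ is positive on $(0,a)$ and negative on $(a,\infty)$. Hence
$$\begin{aligned}\xi^2f(\xi)\le a^2f(a)&=a^2-V(-a)-(1-w^2)V(a)\\&=(1+a)\psi(a)-(1+w)\psi(a)=\psi(a)^2.\end{aligned} \tag{11}$$

Finally, with $\theta^*=(\sqrt3-1)/2$, direct expansion gives
$$k^*\xi^2-u(u_0-u)=\tfrac2{\sqrt3}\,(u-\theta^*u_0)^2\ge0. \tag{12}$$
By (10)–(12), $u\int_u^{u_0}f\le k^*\psi(a)^2\le k\psi(a)^2$.

*Step 2: the same holds for partial integrals.* Put $D(b)=\int_{b_0}^b(v_R-v_E)$. Then $D(b_0)=0$, and $D(E)\le0$ by Step 1.

On the first range of (7), $v_R$ is constant and $v_E$ decreases, so $D$ is convex. On the second range,
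$$b=b_0+\frac L{g(x)}\ge\frac{b_0g(u)+L}{g(x)}=\frac E{g(x)},$$
so $v_E(b)\le\psi(x)/c=v_R(b)$. On the third range $v_R=v_E$. Thus $D$ is nondecreasing on the last two ranges, and is nonpositive there. By convexity it is nonpositive on the first range too.

*Step 3: from rates to energy.* This is the usual majorization argument [12]. Convexity gives $g(v_R)-g(v_E)\le g'(v_R)(v_R-v_E)$. The function $g'(v_R)$ is positive and nonincreasing. Integrating by parts,
$$\int_{b_0}^b\big(g(v_R)-g(v_E)\big)\le g'(v_R(b))D(b)-\int_{b_0}^bD\;d\big[g'(v_R)\big]\le0.\qquad∎$$

For smaller $c$ we need a correction term. Put $h(p)=\ln(1+p)/p$, which is decreasing, and define
$$J(c)=\int_0^\infty h\big((c-1)V(x_\sigma)\big)\,g'(\sigma)\,d\sigma,\qquad\text{where }\psi(x_\sigma)=c\sigma,\ x_\sigma>0.$$

**Lemma 5.** On discrete inputs, Algorithm 1 has energy factor $\Lambda(c)$ if $c\ge c^*$. It has energy factor $\Lambda(c)+J(c)$ for every $c>1$.

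*Proof.* Throughout, $E$ is the energy harvested so far.

Let $c\ge c^*$. We claim that the plan always satisfies
$$\int_0^tP(\Pi')\le\Gamma(\Pi(t),E)\quad\text{for all }t. \tag{13}$$
Waiting preserves (13), since $\Gamma$ is nondecreasing in $E$. A restart preserves it by Lemma 4.

For a merge, fix $t\ge t_j$ and let $t'$ attain the maximum in (5). On $[t_j,t]$, the new plan uses a rearrangement of the rates of $\Pi$ on $[t_j,t']$ and of $\gamma_\Delta$ on $[0,t-t']$. Its energy up to $t$ is therefore at most
$$\Gamma(\Pi(t'),E)+\Gamma(\gamma_\Delta(t-t'),\Delta)\le\Gamma(\Pi^{\rm new}(t),E+\Delta).$$
This proves (13). Its right side is at most $\Lambda(c)E$.

Now let $c>1$ be arbitrary. Let $N(x)$ be the amount of data that the plan, including its past, sends at rates of at least $\psi(x)/c$. We claim that
$$N(x)\le E\Big[\frac1{g(x)}+h\big((c-1)V(x)\big)\Big]\qquad(x>0). \tag{14}$$
Entering a waiting phase cannot increase $N(x)$. A merge adds $\Delta/g(x)$. A restart with $b_0=0$ gives $N(x)=E/g(x)$.

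A restart with $b_0>0$ adds nothing if $x>a$. If $x\le a$, then (7) shows that all data counted by $N(x)$ lie at positions at most $b_0+E/g(x)$. By (3) and (4),
$$(c-1)V(x)\le(c-1)V(a)=cL/t_0\le P(u_0).$$
Thus $b_0=E\,h(P(u_0))\le E\,h((c-1)V(x))$, which proves (14).

Since $g(v)=1+\int_0^vg'$, the total energy of the plan is
$$\Pi(\infty)+\int_0^\infty N(x_\sigma)g'(\sigma)\,d\sigma.$$
For $\gamma_1$ this formula reads $\Lambda(c)=1+\int_0^\infty g'(\sigma)/g(x_\sigma)\,d\sigma$. The second assertion now follows from (14) and $\Pi(\infty)\le E$. ∎

**Lemma 6.** For $c>1$, there is an online algorithm for arbitrary inputs that satisfies (1) for all $b$ and has the energy factors in Lemma 5, whenever they are finite.

*Proof.* Let $\lambda$ be such a factor. Run Algorithm 1 on the discrete input $E_s(\lfloor nt\rfloor/n)$, $B_s(\lfloor nt\rfloor/n)$, and call its output $B_n$. Then $B_n\le B_s$ and $\int_0^tP(B_n')\le\lambda E_s(t)$. A feasible curve $B$, delayed by $1/n$, is feasible for the discrete input. So Lemma 2 gives $B_n(cT+c/n)\ge B(T)$.

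Since $P(v)\ge v^2/2$, the rates $B_n'$ are bounded in $L^2[0,\infty)$. Fix one free ultrafilter on the positive integers, the same for all inputs. Let $B_{\rm on}'$ be the weak limit of $B_n'$ along it.

Then $B_{\rm on}(t)$ is the limit of $B_n(t)$. So it depends only on the input up to $t$, and it is at most $B_s(t)$. The energy bound survives because the convex functional $v\mapsto\int_0^tP(v)$ is weakly lower semicontinuous. Finally, $B_{\rm on}(t)\ge B(T)$ for all $t>cT$, and by continuity also for $t=cT$. ∎

The first lower bounds use the following standard comparison.

**Lemma 7.** Let $I$ be a closed interval, possibly unbounded, with left endpoint $t_0$. Let $B$ and $S$ be bounded, nondecreasing and locally absolutely continuous on $I$, with $B(t_0)=S(t_0)$. If $S$ is concave and lies below the least concave majorant of $B$ on $I$, then $\int_IP(B')\ge\int_IP(S')$.

*Proof.* For every $\sigma\ge0$,
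$$\begin{aligned}\int_I(B'-\sigma)_+&\ge\sup_{t\in I}\big[B(t)-B(t_0)-\sigma(t-t_0)\big]\\&\ge\sup_{t\in I}\big[S(t)-S(t_0)-\sigma(t-t_0)\big]=\int_I(S'-\sigma)_+.\end{aligned}$$
Now use $P(v)=v+\int_0^\infty(v-\sigma)_+e^\sigma d\sigma$. ∎

We can now prove the main result.

**Theorem 1.** If $c\ge1+\sqrt3/2$, then $\lambda_{\rm all}(c)=\Lambda(c)$, and this factor is attained. If $1<c<1+\sqrt3/2$, then $\lambda_{\rm all}(c)>\Lambda(c)$.

*Proof.* Lemmas 5 and 6 give the upper bound. For the lower bound, let energy $E$ and $E$ nats arrive at time zero. Then (1) forces $B_{\rm on}\ge\gamma_E$. By Lemma 7, the energy used is at least $\Lambda(c)E$.

Now fix $1<c<c^*$ and take a small $u_0>0$. Put
$$t_0=1,\qquad b_0=u=\theta^*u_0,\qquad E=b_0\,g(u_0).$$
Since $c\theta^*<1$, condition (4) holds. Let energy $E$ and $b_0$ nats arrive at time 0, and let $E-b_0$ further nats arrive at time 1.

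On $[0,1]$, requirement (1) forces $B_{\rm on}\ge\min(\gamma_E,b_0)$. With data causality this gives $B_{\rm on}(1)=b_0$. By Lemma 1(a), requirement (1) also forces $B_{\rm on}(cT)\ge G(T)$ for $T\ge1$. So $R$ lies below the least concave majorant of $B_{\rm on}$ on $[1,\infty)$. Applying Lemma 7 to both intervals gives
$$E_{\rm on}(\infty)\ge\Lambda(c)E+\int_{b_0}^E\big(g(v_R)-g(v_E)\big)\,db. \tag{15}$$

Let $u_0\to0$. Equality holds in (12), so (3) gives
$$ka^2=u(u_0-u)+O(u_0^3)=k^*\xi^2+O(u_0^3).$$
In particular, $a$ is of exact order $u_0$. By (9), $f(x)=a^2/2-x^2/4+O(u_0^3)$ uniformly on $[u,u_0]$. The right side of (8) is therefore
$$ka^2\Big(\frac{a^2}2-\frac{\xi^2}4\Big)-\frac{ka^4}4+O(u_0^5)=\frac{ka^4}4\Big(1-\frac k{k^*}\Big)+O(u_0^5).$$
Since $k<k^*$, this is positive and of exact order $u_0^4$.

On $[b_0,E)$ both rates are $O(u_0^2)$, and $E-b_0=O(u_0^2)$. As $g(v)=1+v/2+O(v^2)$, the integral in (15) equals $\frac12\int_{b_0}^E(v_R-v_E)+O(u_0^6)$. It is positive for small $u_0$. ∎

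Each lower bound in this proof uses one fixed input. So for $c\ge c^*$, even full knowledge of future arrivals would not reduce the worst-case factor needed to serve all prefixes.

The next theorem shows that near $c=1$ the two problems have the same cost to leading order.

**Theorem 2.** Both $\lambda_{\rm end}(c)$ and $\lambda_{\rm all}(c)$ are finite for every $c>1$. As $c\downarrow1$,
$$\lambda_{\rm end}(c)\sim\lambda_{\rm all}(c)\sim\frac1{e(c-1)}\ln\frac1{c-1}.$$

*Proof.* Put $\epsilon=c-1$ and $\ell=\ln(1/\epsilon)$, and fix $\delta\in(0,1)$. By Theorem 1 we may assume $c<2$.

*Upper bound.* Write $x=x_\sigma$. Then $V(x)=c\sigma e^x$ and $x=c\sigma+1-e^{-x}\ge\sigma$. Also $g'(\sigma)\le e^\sigma/\sigma$ and $\ln(1+\epsilon V(x))\le x+\ln(1+x)$. So the integrand of $J(c)$ is at most
$$\Big[\frac{x+\ln(1+x)}{\psi(x)}\exp(e^{-x})\Big]\frac{e^{-\epsilon\sigma}}{e\,\epsilon\,\sigma}.$$
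The bracket tends to 1 as $x\to\infty$. Using $h\le1$ for small $\sigma$, we find $M>0$, depending only on $\delta$, such that
$$J(c)\le g(M)+\frac{1+\delta}{e\epsilon}\int_M^\infty\frac{e^{-\epsilon\sigma}}\sigma\,d\sigma.$$
This is finite, and it equals $(1+\delta+o(1))\,\ell/(e\epsilon)$ as $\epsilon\to0$. Since $\Lambda(c)=O(1/\epsilon)$, Lemma 6 gives the upper bound.

*Lower bound.* Let $\epsilon$ be small. One unit of energy arrives at time zero. Define
$$t_1=e^{-1/(\epsilon\ell)},\qquad y_j=\ln\frac1{t_j},\qquad d_j=\epsilon y_jt_j,\qquad t_{j+1}=t_j+(1+\delta)d_j,$$
and stop at the first $n$ with $y_{n+1}<\ell^2$. For $j\le n$, packet $j$ arrives at $t_j$ and has size $d_j\rho_j$, where $\rho_j=\ln((1-\delta)/d_j)$. From $\ell^2\le y_j\le1/(\epsilon\ell)$ we get
$$t_{j+1}\le2t_j,\qquad 0<\rho_j\le(1+1/\ell)\,y_j.$$

Suppose that the input ends with packet $j$. An offline Tx can send each packet $i<j$ on $[t_i,t_{i+1}]$ at rate $\rho_i/(1+\delta)$. For small $\epsilon$ the power needed is at most $t_i^{-q}$, where $q=1/(1+\delta/2)$. Since $t_n\le e^{-\ell^2}$, these packets together cost at most $2\int_0^{t_n}t^{-q}dt\le\delta$. Packet $j$ can then be sent in time $d_j$ with energy at most $1-\delta$. So the offline time is at most $t_j+d_j$.

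The online Tx must therefore finish this input by $c(t_j+d_j)=t_j+W_j$, where
$$W_j=d_j(1+\epsilon+1/y_j)<(1+\delta)d_j.$$
This instant precedes $t_{j+1}$, so the algorithm behaves in the same way on the full input up to then. On the full input it thus sends each packet $j$ within $[t_j,t_j+W_j]$. Its average rate there is
$$\frac{d_j\rho_j}{W_j}\ge\rho_j-\rho_j\Big(\epsilon+\frac1{y_j}\Big)\ge\rho_j-\Big(1+\frac1\ell\Big)^2.$$
By Jensen's inequality, packet $j$ costs at least $(1-\delta)e^{-(1+1/\ell)^2}-W_j$. Moreover $\sum_jW_j\le t_{n+1}\le1$.

It remains to count the packets. We have $y_{j+1}\ge(1-(1+\delta)\epsilon)y_j$ and $y_{n+1}/y_1<\epsilon\ell^3$. Hence $n\ge(1-o(1))\,\ell/((1+\delta)\epsilon)$, and
$$\lambda_{\rm end}(c)\ge(1-o(1))\,\frac{1-\delta}{1+\delta}\cdot\frac\ell{e\epsilon}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

For large $c$ the two problems separate. Theorem 1 gives $\lambda_{\rm all}(c)=1+\frac1{2c}+O(c^{-2})$, and the last bit alone is cheaper.

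**Theorem 3.** Let $\kappa=\max_{p>0}\frac{\ln^2(1+p)}{2p}=0.3238\ldots$. Then $\lambda_{\rm end}(c)\ge1+\kappa/c$ for every $c>1$, and $\lambda_{\rm end}(c)=1+(\kappa+o(1))/c$ as $c\to\infty$.

*Proof.* *Lower bound.* Let energy $p$ and $b=\ln(1+p)$ nats arrive at time zero. The offline time is 1. So by time $c$ the algorithm has sent all $b$ nats and spent at least $cP(b/c)$.

At time $c+1$, let $p-b-\eta$ further nats arrive, with $\eta>0$ small. The total is less than $p$, so its offline time is finite and the new data must be sent. Each nat costs at least one unit of energy. Letting $\eta\to0$ gives
$$\lambda_{\rm end}(c)\ge1+\frac{cP(b/c)-b}p\ge1+\frac{b^2}{2cp}. \tag{16}$$
Now maximize over $p$.

*Upper bound.* Consider Algorithm 2. If $T=T_{\rm off}(B_0)$ is finite, all data have arrived by time $T$. The algorithm offers $B_0$ nats of service during $[\sqrt c\,T,cT]$, so (1) holds for $B_0$.

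Call $b>0$ *active* if $T_{\rm off}(b)<\infty$ and $B_s(\sqrt c\,T_{\rm off}(b))=b$. Transmission occurs only when $B_s(t)$ is active. If $b<b'$ are both active, data causality gives $T_{\rm off}(b')\ge\sqrt c\,T_{\rm off}(b)$.

Fix $t$ and put $E=E_s(t)$. Let $b_j$ be the active values whose phases have begun by time $t$. Put $T_j=T_{\rm off}(b_j)$ and $p_j=E/T_j$. Then $b_j\le\beta_E(T_j)\le E$, and distinct $p_j$ differ by a factor of at least $\sqrt c$. In particular, the total service offered is finite, so the buffer is well defined even if phases accumulate at time zero.

At most $E$ nats have been sent by time $t$. Phase $j$ lasts at most $c'T_j$ and has rate at most $\ln(1+p_j)/c'$. Using $P(v)\le v+v^2e^v/2$, we obtain
$$E_{\rm on}(t)\le E+\frac E{2c'}\sum_jH(p_j),\qquad H(p)=\frac{(1+p)^{1/c'}\ln^2(1+p)}p.$$
For $c'\ge4$ we have $H(p)\le C\min(p,p^{-1/2})$ with an absolute constant $C$. It follows that $\sup H\to2\kappa$ as $c\to\infty$. At most one $p_j$ lies in $(c^{-1/4},c^{1/4})$. The remaining terms are bounded by two geometric series with total $O(c^{-1/8})$. Thus $\sum_jH(p_j)\le2\kappa+o(1)$, uniformly over inputs and $t$. Since $c'\sim c$, the proof is complete. ∎

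## IV. Numerical Results and Concluding Remarks

Expanding the exponential in (2) gives
$$\Lambda(c)=e^{-1/c}\sum_{j\ge0}\frac{c^{-j}}{j!\,(j+1-1/c)}.$$
By Theorem 1, the optimal factors for serving every prefix are as follows.

| $c$ | $1+\sqrt3/2$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lambda_{\rm all}(c)$ | 1.514 | 1.450 | 1.234 | 1.121 | 1.055 |
| in dB | 1.80 | 1.61 | 0.91 | 0.49 | 0.23 |

The ratio 2, obtained in [4] for one known message length, thus holds for all lengths at once with about 45% more energy, and this amount is optimal. If only the last bit matters, (16) with $p=8$ and Theorem 1 give $1.225\le\lambda_{\rm end}(2)\le1.450$. Without extra energy, Theorem 3 rules out every finite ratio.

Algorithm 1 is explicit on discrete inputs. On continuous inputs, the exact guarantee uses the nonconstructive limit in Lemma 6. Sampling with period $1/n$ gives an explicit algorithm with the same energy factor and an additional delay of at most $c/n$.

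We have not determined $\lambda_{\rm all}(c)$ exactly for $1<c<c^*$, nor $\lambda_{\rm end}(c)$ at any fixed $c$. Unlike the upper bound of [4], our results are specific to the Gaussian rate function.
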